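# Soft inclusions in the distributed Lagrange multiplier method: critical contrasts and stabilization by continuous augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fictitious domain method with a distributed Lagrange multiplier and $L^2$ coupling, for a scalar interface problem whose inclusion is softer than the background by a factor $\varepsilon<1$. For a box inclusion meshed by equal cubes, we find the exact contrast below which the method, with or without algebraic augmentation, ceases to be stable on all background meshes. It is $5/21$ for $\mathcal Q^1$–$\mathcal Q^1$ immersed spaces. For the bubble-enriched pair with piecewise constant multipliers it is $7/12$ in two dimensions and $83/108$ in three. Below these values there are mesh families of fixed mesh ratio on which the discrete solutions are unbounded for Baire generic contrasts and smooth loads.

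We then show that continuous augmentation, recently proposed as a preconditioning device, removes the instability. For a quasi-uniform immersed mesh and any background mesh, a parameter of order $\varepsilon^{-2}$ gives a positive definite augmented block and quasi-optimal errors, and this order is sharp. For lowest-order immersed elements on uniformly non-matching meshes, the parameter can be taken independent of $\varepsilon$, down to cavities. In both settings the ideal augmented Lagrangian preconditioner has spectral bounds independent of the mesh sizes and the contrast.

## 1. Introduction

Elliptic problems with discontinuous coefficients describe composite materials and serve as a model for fluid–structure interaction. When the interface is complicated or moves, it is convenient to mesh the inclusion separately from its surroundings. The fictitious domain method with a distributed Lagrange multiplier (FD-DLM) [2, 7] extends the background material across the inclusion and places the difference of the two materials on a second mesh. A multiplier ties the two fields together.

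Let $\Omega_2\Subset\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded connected Lipschitz polytopes, and let $\Omega_1=\Omega\setminus\overline\Omega_2$. We normalize the background coefficient to $1$ and call the coefficient $\varepsilon$ of the inclusion the *contrast*. Given $f\in L^2(\Omega)$, the solution $u\in H_0^1(\Omega)$ satisfies
$$(\nabla u,\nabla v)_{\Omega_1}+\varepsilon(\nabla u,\nabla v)_{\Omega_2}=(f,v)_\Omega\qquad\forall v\in H_0^1(\Omega).\tag{1.1}$$

Set $\widetilde V=H_0^1(\Omega)\times H^1(\Omega_2)$ and $\Lambda=H^1(\Omega_2)$. For $\tilde v=(v,v_2)$ and $\tilde z=(z,z_2)$ in $\widetilde V$, define
$$a_0(\tilde v,\tilde z)=(\nabla v,\nabla z)_\Omega-(1-\varepsilon)(\nabla v_2,\nabla z_2)_{\Omega_2},\qquad L\tilde v=v|_{\Omega_2}-v_2 .$$
Let $\tilde u=(u,u|_{\Omega_2})$, and define $\lambda\in\Lambda'$ by $\langle\lambda,w\rangle=-(1-\varepsilon)(\nabla u,\nabla w)_{\Omega_2}$. Then
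$$a_0(\tilde u,\tilde v)+\langle\lambda,L\tilde v\rangle=(f,v)_\Omega\quad\forall\tilde v\in\widetilde V,\qquad L\tilde u=0.\tag{1.2}$$
The FD-DLM method is the Galerkin discretization of (1.2).

### 1.1. Motivation and main contributions

Problem (1.1) is well posed for every $\varepsilon>0$, but $a_0$ is indefinite when $\varepsilon<1$. The discrete stability theory [1, 2, 7] assumes either that $\varepsilon>1$ or that the immersed mesh is sufficiently fine relative to the background mesh; see also [16] for a related scheme. The recent solver analyses [3, 4, 13] all assume $\varepsilon>1$. Both [3] and [13] point to the experiments of [1] as a sign that this assumption might be relaxed.

Benzi, Feder, Heltai and Mugnaioni [4] derive augmented Lagrangian (AL) preconditioners by adding a term to the variational form. For (1.2) this *continuous augmentation* is $\gamma h_2^{-2}(L\tilde u,L\tilde v)_{\Omega_2}$, where $h_2$ is the immersed mesh size. Following [14], they split it into the classical algebraic augmentation and a *stabilizing term*. The latter alters the discrete solution, and in their FD-DLM computations they remove it by projection.

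We ask what this discarded term does between two non-matching meshes, and in particular whether it stabilizes anything. We show that it stabilizes soft inclusions, for which the method otherwise fails.

1. **Without the term there is a critical contrast.** For a box inclusion meshed by equal cubes, we compute it for the $\mathcal Q^1$–$\mathcal Q^1$ pair of [3, 13] and for the bubble pair of [1, 4]. Between this value and $1$, the method is stable on every background mesh (Theorem 4.2). Below it, the method diverges generically on suitable Cartesian meshes of fixed ratio (Theorem 4.3). For the bubble pair, mesh ratio $2$ already gives instability at every $\varepsilon\le1/2$.

2. **With the term every positive contrast is admissible.** If the immersed mesh is quasi-uniform and $\gamma\ge c\varepsilon^{-2}$, the method is stable and quasi-optimal on every background mesh (Theorems 5.3 and 5.4). The power $\varepsilon^{-2}$ is sharp (Proposition 5.6).

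3. **Mismatch of the meshes helps.** For lowest-order immersed elements under the non-matching condition (N) of Section 5, neither $\gamma$ nor the constant in the energy error estimate depends on $\varepsilon\in[0,1)$. On nested meshes no such $\gamma$ exists. Under (N), the same mechanism causes locking unless $\gamma h_2^2\to0$ or $u$ is a polynomial in the inclusion (Theorem 5.7).

4. **The ideal preconditioner of [4] remains robust.** In cases 2 and 3, its spectrum lies in an interval independent of mesh sizes and contrast (Theorem 6.1).

The idea of gaining discrete ellipticity by augmentation is developed by Boffi and Lovadina [8]. Their framework, as used in [4], needs $a_0$ to be positive semidefinite and $a_0+\xi\|L\cdot\|_{0,\Omega_2}^2$ to be coercive on $\widetilde V$ for some $\xi$. Both conditions fail here, as one sees from $\tilde v=(0,v_2)$ with oscillatory $v_2$.

For the $\mathcal Q^1$–$\mathcal Q^1$ pair, stability for $\varepsilon$ sufficiently close to $1$ follows at once from the $H^1$ stability of the $L^2$ projection [9]. What is new for that pair is the exact threshold and the converse.

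Our proof of the third result compares polynomials across a face, as in the analysis of ghost penalties [10], and produces the interior penalty of Douglas and Dupont [12]. Penalties on mesh overlaps also stabilize multimesh methods [15], and locking of ghost penalties is discussed in [11].

We treat only the $L^2$ coupling used in [3, 4, 13]. With $H^1$ coupling and equal immersed spaces, the immersed field is an $H^1$-orthogonal projection of the background field, so the amplification studied in Section 4 is absent.

### 1.2. Outline

Section 2 fixes the notation and Section 3 describes the discrete problem. Section 4 treats the method without the stabilizing term, and Section 5 the method with it. Section 6 contains the spectral analysis, and Section 7 concludes.

## 2. Notation

We write $(\cdot,\cdot)_D$, $\|\cdot\|_{s,D}$ and $|\cdot|_{s,D}$ for the $L^2$ inner product and the Sobolev norms and seminorms on $D$. The subscript is omitted when $D=\Omega_2$. We set $\|\tilde v\|_{\widetilde V}^2=|v|_{1,\Omega}^2+\|v_2\|_1^2$.

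The letter $c$ denotes positive constants independent of the mesh sizes. They may depend on the domains, on the immersed elements, and on the regularity of the immersed mesh. They do not depend on $\varepsilon$ or $\gamma$ unless we say so. All integrals are computed exactly.

## 3. Augmented Lagrangian formulation

Let $\mathcal T_2$ be a conforming, shape-regular, quasi-uniform mesh of $\Omega_2$ of size $h_2\le1$. Let $V_{2,h}\subset H^1(\Omega_2)$ be a Lagrange space of fixed degree on $\mathcal T_2$, possibly enriched with bubbles. Unless stated otherwise, $V_h$ is *any* finite-dimensional subspace of $H_0^1(\Omega)$. If it comes from a mesh, $h$ denotes the size of that mesh.

Let $\Lambda_h\subset L^2(\Omega_2)$ be the multiplier space and $\pi$ the $L^2$ projection onto it. We assume that there are a linear map $R:\Lambda_h\to V_{2,h}$ and a fixed $\zeta\in(0,1]$ such that
$$\pi R\mu=\mu,\qquad\|R\mu\|_0\le\zeta^{-1}\|\mu\|_0,\qquad\|z-\pi z\|_0\le ch_2|z|_1\tag{3.1}$$
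for all $\mu\in\Lambda_h$ and $z\in H^1(\Omega_2)$. This holds with $\zeta=1$ whenever $\Lambda_h=V_{2,h}$. Our two main examples, on rectangular cells, are the following.

- **Pair I.** Both $V_{2,h}$ and $\Lambda_h$ are the continuous $\mathcal Q^1$ space.
- **Pair II.** $V_{2,h}=\mathcal Q^1+\mathfrak B$ and $\Lambda_h=\mathcal Q^0$. On the unit cube the bubble is $b=\prod_i6x_i(1-x_i)$, which has mean $1$. The choice $R\mu=\mu b$ on each cell gives $\zeta^2=(5/6)^d$.

Let $\pi_2$ be the $L^2$ projection onto $V_{2,h}$, which is $H^1$ stable on quasi-uniform meshes [9]. Then $\Pi=\pi_2+R\pi(I-\pi_2)$ is a projection onto $V_{2,h}$. By (3.1) and an inverse inequality,
$$\pi\Pi z=\pi z,\qquad\|z-\Pi z\|_1+h_2^{-1}\|z-\Pi z\|_0\le c\inf_{z_2\in V_{2,h}}\|z-z_2\|_1 .\tag{3.2}$$
In particular, the inf-sup condition holds in the form
$$\|\mu\|_{\Lambda'}\le c\sup_{0\ne z_2\in V_{2,h}}\frac{(\mu,z_2)}{\|z_2\|_1}\qquad\forall\mu\in\Lambda_h.\tag{3.3}$$

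Put $\widetilde V_h=V_h\times V_{2,h}$ and, for $\gamma\ge0$,
$$a_\gamma(\tilde v,\tilde z)=a_0(\tilde v,\tilde z)+\gamma h_2^{-2}(L\tilde v,L\tilde z).$$
The discrete problem is to find $\tilde u_h=(u_h,u_{2,h})\in\widetilde V_h$ and $\lambda_h\in\Lambda_h$ such that
$$\begin{cases}a_\gamma(\tilde u_h,\tilde v)+(\lambda_h,L\tilde v)=(f,v)_\Omega&\forall\tilde v\in\widetilde V_h,\\(\mu,L\tilde u_h)=0&\forall\mu\in\Lambda_h.\end{cases}\tag{3.4}$$
The discrete kernel is $K_h=\{\tilde v\in\widetilde V_h:\pi L\tilde v=0\}$. We denote the best approximation error by
$$\mathcal E_h=\inf_{\tilde v\in\widetilde V_h}\|\tilde u-\tilde v\|_{\widetilde V}+\inf_{\mu\in\Lambda_h}\|\lambda-\mu\|_{\Lambda'}.$$

### 3.1. Algebraic problem

Let $\widetilde A$ and $C$ be the matrices of $a_\gamma$ and of $(\mu,L\tilde v)$. Let $M$ be the mass matrix of $\Lambda_h$, and put $\widetilde W=h_2^2M$. The system matrix and the ideal AL preconditioner [4, 5] are
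$$\widetilde{\mathcal A}_\gamma=\begin{pmatrix}\widetilde A&C^T\\C&0\end{pmatrix},\qquad\widetilde{\mathcal P}_\gamma=\begin{pmatrix}\widetilde A&C^T\\0&-\gamma^{-1}\widetilde W\end{pmatrix}.$$

In the splitting
$$\|L\tilde v\|_0^2=\|\pi L\tilde v\|_0^2+\|(I-\pi)L\tilde v\|_0^2,$$
the first term has matrix $C^TM^{-1}C$ [4, Section 4], and the second is the stabilizing term. Keeping only the first amounts to a row operation on the system with $\gamma=0$. This changes neither solvability nor the solution. The results of the next section therefore apply to every algebraic or projected augmentation.

## 4. Critical contrast without the stabilizing term

In this section $\gamma=0$ and $0<\varepsilon<1$. The inclusion $\Omega_2$ is a box, $\mathcal T_2$ consists of cubes of side $h_2$, and we use Pair I or II. Define $\rho_*$ and $\varepsilon_*=1-1/\rho_*$ as follows.

| | Pair I | Pair II, $d=2$ | Pair II, $d=3$ |
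|---|---|---|---|
| $\rho_*$ | $21/16$ | $12/5$ | $108/25$ |
| $\varepsilon_*$ | $5/21$ | $7/12$ | $83/108$ |

For Pair II we have $\rho_*=d(6/5)^{d-1}$, so that $\int_{(0,1)^d}|\nabla b|^2=12\rho_*$.

For $z\in H^1(\Omega_2)$, let $Pz$ minimize $|z_2|_1$ among all $z_2\in V_{2,h}$ with $\pi z_2=\pi z$. For Pair I, $P=\pi$. In general $Pz$ is orthogonal in the $H^1$ seminorm to $Z_h=\{z_2\in V_{2,h}:\pi z_2=0\}$. Hence there is $\mu\in\Lambda_h$, of mean zero, with
$$(\nabla Pz,\nabla z_2)=(\mu,z_2)\quad\forall z_2\in V_{2,h},\qquad\text{and so}\qquad|Pz|_1^2=(\mu,z).\tag{4.1}$$

Define a self-adjoint operator $G_h$ on $(V_h,|\cdot|_{1,\Omega})$ by
$$(\nabla G_hv,\nabla z)_\Omega=(\nabla Pv,\nabla Pz).$$
In (3.4), the constraint and the test functions $(0,z_2)$ give $u_{2,h}=Pu_h$ and determine $\lambda_h$ from $u_h$. The test functions $(z,Pz)$ then reduce (3.4) to the equivalent problem
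$$\bigl(\nabla(I-(1-\varepsilon)G_h)u_h,\nabla z\bigr)_\Omega=(f,z)_\Omega\qquad\forall z\in V_h.\tag{4.2}$$
Thus the system is singular exactly when $1/(1-\varepsilon)$ is an eigenvalue of $G_h$.

### 4.1. Stability above the critical contrast

**Lemma 4.1.** *For all $z\in H^1(\Omega_2)$, $|Pz|_1^2\le\rho_*|z|_1^2$.*

*Proof.* Scale so that $h_2=1$. On an interval $(0,n)$, let $S$ be the space of continuous piecewise linear functions and $\pi_0$ the cell average. Choose an $L^2$-orthonormal basis $\{\phi_j\}$ of $S$ with
$$(\phi_j',w')=12t_j(\phi_j,w)\qquad\forall w\in S.$$
Here $\phi_0$ is constant and $t_j>0$ for $j\ne0$. For $y,w\in S$ we have $(y,w)=(\pi_0y,\pi_0w)+\frac1{12}(y',w')$. Therefore
$$(\pi_0\phi_j,\pi_0\phi_k)=(1-t_j)\delta_{jk},\qquad0\le t_j\le1.\tag{4.3}$$

*Pair I.* Consider first one dimension, and write $y=Pz=\sum_jy_j\phi_j$. The function in (4.1) is $\mu=\sum_j12t_jy_j\phi_j$. Its primitive $q(x)=-\int_0^x\mu$ vanishes at both ends. So (4.1) gives $\pi_0q=y'$ and $\|y'\|_0^2=(q,z')$.

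A quadratic polynomial on a unit interval satisfies
$$\int q^2=\Bigl(\int q\Bigr)^2+\frac1{12}\Bigl(\int q'\Bigr)^2+\frac1{720}(q'')^2.$$
Summing over the cells and using (4.3), we obtain
$$\|q\|_0^2=\|y'\|_0^2+\tfrac1{12}\|\pi_0\mu\|_0^2+\tfrac1{720}\|\mu'\|_0^2=\sum_j12t_jy_j^2\bigl(1+t_j-\tfrac45t_j^2\bigr)\le\tfrac{21}{16}\|y'\|_0^2 .$$
The Cauchy–Schwarz inequality proves the claim in one dimension.

In $d$ dimensions, $P$ is the product of the one-dimensional projections. The derivative $\partial_i$ commutes with the factors acting in the other variables, and these are $L^2$ contractions. Hence $\|\partial_iPz\|_0^2\le\frac{21}{16}\|\partial_iz\|_0^2$ for each $i$.

*Pair II.* The map $\pi_0$ sends $S$ onto the piecewise constants. By (4.3), the functions $p_j=(1-t_j)^{-1/2}\pi_0\phi_j$ with $t_j<1$ form an orthonormal basis of that space, and $(p_j,\phi_k)=(1-t_j)^{1/2}\delta_{jk}$.

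For $j\ne0$, put $q_j(x)=-\int_0^xp_j$, which vanishes at both ends. Testing with the $\phi_k'$ gives $\pi_0q_j=(1-t_j)^{1/2}\phi_j'/(12t_j)$. Consequently
$$(q_j,q_k)=(\pi_0q_j,\pi_0q_k)+\tfrac1{12}(p_j,p_k)=\frac{\delta_{jk}}{12t_j}.$$

For a multi-index $\mathbf j\ne0$, set $p_{\mathbf j}=\prod_ip_{j_i}(x_i)$ and $t_{\mathbf j}=\sum_it_{j_i}$. Let $\mathbf q_{\mathbf j}$ be the vector field whose $i$th component is
$$\frac{t_{j_i}}{t_{\mathbf j}}\,q_{j_i}(x_i)\prod_{l\ne i}p_{j_l}(x_l),$$
understood as zero when $j_i=0$. These fields are mutually orthogonal. They satisfy $\|\mathbf q_{\mathbf j}\|_0^2=1/(12t_{\mathbf j})$ and $(\mathbf q_{\mathbf j},\nabla z)=(p_{\mathbf j},z)$.

Expand the function in (4.1) as $\mu=\sum_{\mathbf j\ne0}\mu_{\mathbf j}p_{\mathbf j}$, and put $\mathbf q=\sum\mu_{\mathbf j}\mathbf q_{\mathbf j}$. Then $|Pz|_1^2=(\mathbf q,\nabla z)$.

Functions in $\mathcal Q^1$ are harmonic on each cell, so they are orthogonal to the bubbles in the $H^1$ seminorm. Solving (4.1) separately in the two subspaces gives
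$$|Pz|_1^2=\sum_{\mathbf j\ne0}\mu_{\mathbf j}^2\left(\frac{\prod_i(1-t_{j_i})}{12t_{\mathbf j}}+\frac1{12\rho_*}\right)\ge\frac1{\rho_*}\sum_{\mathbf j\ne0}\frac{\mu_{\mathbf j}^2}{12t_{\mathbf j}}=\frac{\|\mathbf q\|_0^2}{\rho_*}.$$
Here we used $\rho_*\ge1$ and $\prod_i(1-t_{j_i})+t_{\mathbf j}\ge1$. The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 4.2.** *In the setting of this section, let $\varepsilon_*<\varepsilon<1$. For every $V_h$, problem (3.4) has a unique solution, and*
$$\|\tilde u-\tilde u_h\|_{\widetilde V}+\|\lambda-\lambda_h\|_{\Lambda'}\le c(\varepsilon)\,\mathcal E_h .$$

*Proof.* Every element of $K_h$ has the form $\tilde v=(v,Pv+z)$ with $z\in Z_h$. Put $\tilde v^\sharp=(v,Pv-z)\in K_h$. By Lemma 4.1,
$$a_0(\tilde v,\tilde v^\sharp)=|v|_{1,\Omega}^2-(1-\varepsilon)|Pv|_1^2+(1-\varepsilon)|z|_1^2\ge\rho_*(\varepsilon-\varepsilon_*)|v|_{1,\Omega}^2+(1-\varepsilon)|z|_1^2 .$$
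Both $Pv-v$ and $z$ have mean zero on $\Omega_2$. So the $\widetilde V$ norms of $\tilde v$ and $\tilde v^\sharp$ are at most $c(|v|_{1,\Omega}+|z|_1)$.

Thus the symmetric form $a_0$ satisfies a uniform inf-sup condition on $K_h$. By Brezzi's theorem [6, Chapters 4 and 5], this and (3.3) imply unique solvability and quasi-optimality. ∎

### 4.2. Divergence below the critical contrast

For an integer $r\ge2$, let $\mathcal M_r$ be the following family of uniform Cartesian meshes, with $V_h=\mathcal Q^1$:
$$\Omega_2=(0,1)^d,\qquad\Omega=\Bigl(-\frac1{2r},1+\frac1{2r}\Bigr)^d,\qquad h_2=\frac1N,\qquad h=\frac{h_2}r,\qquad N\text{ odd}.$$
The background grid planes lie at the odd multiples of $h/2$. In particular, the interface is unfitted.

**Theorem 4.3.** *For Pair I or II and every $\bar\varepsilon\in(0,\varepsilon_*)$, there is an $r$ such that the following hold on $\mathcal M_r$ with $\gamma=0$.*

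*(i) For each $\varepsilon\in(0,\bar\varepsilon]$ and all large odd $N$, the system is singular at some contrast $\varepsilon_N$ with $|\varepsilon_N-\varepsilon|\le c(\varepsilon,r)h_2$.*

*(ii) For all $(\varepsilon,f)$ in a dense $G_\delta$ subset of $(0,\bar\varepsilon)\times C^\infty(\overline\Omega)$, problem (3.4) is uniquely solvable for every $N$, and*
$$\limsup_{N\to\infty}\|u_h\|_{0,\Omega}=\infty .$$

*One can take $r=2$ for Pair I with $\bar\varepsilon=1/7$, and for Pair II with $\bar\varepsilon=1/2$.*

By (i), at *every* fixed $\varepsilon\le\bar\varepsilon$ the stability constant in $\widetilde V\times\Lambda'$ grows at least like $h_2^{-1}$. So the threshold in Theorem 4.2 is exact.

*Proof.* We construct a wave that solves the homogeneous equations, and then localize it. Rescale so that $h_2=1$, extend both grids to $\mathbb R^d$, and allow complex values. For $0<\theta\le\pi$, call $w$ *$\theta$-periodic* if $w(x+e_1)=e^{\mathrm i\theta}w(x)$ and $w(x+e_i)=w(x)$ for $i>1$.

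*Step 1: a wave solution.* Let $\omega$ be the cardinal B-spline with integer knots, quadratic for Pair I and linear for Pair II. Put
$$q(x_1)=\sum_{j\in\mathbb Z}e^{\mathrm ij\theta}\omega(x_1-j),\qquad\mu=-q'.$$
Then $\mu$ is a nonzero multiple of $\sum_{k\in\mathbb Z^d}e^{\mathrm ik_1\theta}\psi_0(\cdot-k)$, where $\psi_0$ is a multiplier basis function.

Let $\pi^{(r)}$ denote averaging over the background intervals. Let $v(x_1)$ and $y_0(x_1)$ be the $\theta$-periodic primitives of $\pi^{(r)}q$ and $\pi_0q$. Set $y=y_0$ for Pair I and $y=y_0+\mu b/(12\rho_*)$ for Pair II. Integration by parts over one period gives
$$g_r:=\int_{(0,1)^d}v\bar\mu=\int_0^1|\pi^{(r)}q|^2,\qquad g:=\int_{(0,1)^d}y\bar\mu=\int_0^1|\pi_0q|^2+\frac1{12\rho_*}\int_0^1|q'|^2,$$
where the last term is present only for Pair II. In both cases $g>0$. With $\rho=g_r/g$, we claim that
$$(\nabla v,\nabla z)_{\mathbb R^d}=(\mu,z)_{\mathbb R^d},\qquad(\nabla y,\nabla z_2)_{\mathbb R^d}=(\mu,z_2)_{\mathbb R^d},\qquad(v-\rho y,\psi)_{\mathbb R^d}=0\tag{4.4}$$
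for all compactly supported background, immersed and multiplier functions $z$, $z_2$ and $\psi$.

The first identity holds because $\partial_1z$ is piecewise constant in $x_1$, so that $(\pi^{(r)}q,\partial_1z)_{\mathbb R^d}=(q,\partial_1z)_{\mathbb R^d}$. The second follows in the same way, using for Pair II the orthogonality of $\mathcal Q^1$ and the bubbles. For the third, $v-\rho y$ is $\theta$-periodic and orthogonal to $\mu$ on the unit cube. Unfolding the sum that defines $\mu$ shows that it is orthogonal to $\psi_0$ on $\mathbb R^d$, and hence to all translates of $\psi_0$.

*Step 2: the range of $\rho$.* The function $\rho(\theta)$ is continuous. It tends to $1$ as $\theta\to0$, because $q\to1$ and $q'\to0$ locally uniformly. For fixed $\theta$, we have $g_r\to g_\infty:=\int_0^1|q|^2$ as $r\to\infty$.

For Pair I, the inner products of $\omega$ with its translates are $(1,26,66,26,1)/120$, and its averages over unit cells are $(1,4,1)/6$. For $r=2$, its averages over background intervals are $(13,70,13)/96$ around the half-integers and $(1,95,95,1)/192$ around the integers. With $s=\sin^2(\theta/2)$, this gives
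$$g=\bigl(1-\tfrac23s\bigr)^2,\qquad g_\infty=1-s+\tfrac2{15}s^2,\qquad g_2=\tfrac12\bigl(1-\tfrac{13}{24}s\bigr)^2+\tfrac12(1-s)\bigl(1-\tfrac1{24}s\bigr)^2.$$
At $s=5/6$ we get $g_\infty/g=21/16=\rho_*$. At $s=3/4$ we get $g_2/g=2405/2048>7/6$.

For Pair II take $\theta=\pi$. Then $g=1/(3\rho_*)$, $g_\infty=1/3$ and $g_2=9/32$. So $g_\infty/g=\rho_*$ and $g_2/g=27\rho_*/32\ge81/40>2$.

We can therefore fix $r$, with $r=2$ in the stated cases, so that $\rho(\theta)>1/(1-\bar\varepsilon)$ for some $\theta$. Given $\varepsilon\in(0,\bar\varepsilon]$, the intermediate value theorem provides $\theta$ with $\rho=1/(1-\varepsilon)$. From now on constants may depend on $\theta$ and $r$.

*Step 3: localization.* The rescaled inclusion is $(0,N)^d$. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$. Multiply each basis coefficient of $v$, $y$ and $\mu$ by $\chi(x/N)$, where $x$ is the corresponding node or cell center.

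Each equation of (4.4), tested with a basis function, involves a bounded number of bounded coefficients located within a bounded distance. So the residual vectors of the truncated triple have entries $O(N^{-1})$, and Euclidean norm $O(\delta)$ with $\delta=N^{d/2-1}$.

Now apply $Dw=w(\cdot+e_1)-w$ to the truncated triple, and call the result $(v_N,y_N,\mu_N)$. For large $N$ it is supported in $(0,N)^d$, at a distance of order $N$ from the boundary.

Both grids are invariant under translation by $e_1$. Hence the new residual at a test function $z$ equals the old residual at $z(\cdot-e_1)-z$. On the support of the old residual, the coefficient vector of this difference has norm at most $c|z|_1$, and for multipliers at most $c\|z\|_0$. We conclude that, for all $z\in V_h$ and $z_2\in V_{2,h}$,
$$\begin{aligned}|(\nabla v_N,\nabla z)-(\mu_N,z)|&\le c\delta|z|_1,\\|(\nabla y_N,\nabla z_2)-(\mu_N,z_2)|&\le c\delta|z_2|_1,\\\|\pi(v_N-\rho y_N)\|_0&\le c\delta .\end{aligned}\tag{4.5}$$
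The nodal values of $Dv_N$ are $(e^{\mathrm i\theta}-1)^2\chi(x/N)v(x)+O(N^{-1})$, and $v\ne0$ because $g_r>0$. Hence $|v_N|_1\ge\|Dv_N\|_0\ge cN^{d/2}$.

By the minimality in the definition of $P$, an inverse inequality and (4.5),
$$|P(v_N-\rho y_N)|_1\le|R\pi(v_N-\rho y_N)|_1\le c\delta.$$
Since $y_N-Py_N\in Z_h$, we have $(\nabla Py_N,\nabla Pz)=(\nabla y_N,\nabla Pz)$. Also $(\mu_N,Pz)=(\mu_N,z)$. Taking $z_2=Pz$ in (4.5) and using Lemma 4.1, we find
$$|(\nabla Pv_N,\nabla Pz)-\rho(\nabla v_N,\nabla z)|\le c\delta|z|_1\qquad\forall z\in V_h .$$
Thus $|(G_h-\rho)v_N|_{1,\Omega}\le cN^{-1}|v_N|_{1,\Omega}$. Being self-adjoint, $G_h$ has an eigenvalue within $c/N$ of $\rho$. This proves (i).

*Step 4: generic divergence.* The space $(0,\bar\varepsilon)\times C^\infty(\overline\Omega)$ is completely metrizable. Let $U_n$ be the open set of pairs $(\varepsilon,f)$ for which, at some level $N\ge n$, the system is nonsingular and $\|u_h\|_{0,\Omega}>n$.

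We show that $U_n$ is dense. Given $(\varepsilon,f)$, part (i) provides $N\ge n$ and a singular contrast $\varepsilon_N$ as close to $\varepsilon$ as we wish. Let $z$ be a corresponding real eigenfunction of $G_h$. After an arbitrarily small change of $f$, we have $(f,z)_\Omega\ne0$. At nearby contrasts $\varepsilon'\ne\varepsilon_N$, equation (4.2) gives
$$(\varepsilon'-\varepsilon_N)(\nabla u_h,\nabla z)_\Omega=(1-\varepsilon_N)(f,z)_\Omega .$$
So $u_h$ is unbounded in the finite-dimensional space $V_h$ as $\varepsilon'\to\varepsilon_N$.

Only countably many contrasts are singular at some level. Intersect all the $U_n$ and exclude these contrasts. Baire's theorem then gives (ii). ∎

## 5. Stability under continuous augmentation

We return to the general setting of Section 3. With $w=L\tilde v$, substituting $v=v_2+w$ on $\Omega_2$ gives
$$a_0(\tilde v,\tilde v)=|v|_{1,\Omega_1}^2+\varepsilon|v_2|_1^2+|w|_1^2+2(\nabla v_2,\nabla w).\tag{5.1}$$
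Only the last term can be negative.

### 5.1. Connection between the stabilizing term and interior penalties

Let $[\partial_nv_2]$ be the sum of the outward normal derivatives of $v_2$ on a face $F$ of $\mathcal T_2$. On a boundary face there is only one such derivative. Define
$$J_0(v_2)^2=\sum_{K\in\mathcal T_2}h_2^2\|\Delta v_2\|_{0,K}^2+\sum_{F\not\subset\partial\Omega_2}h_2\|[\partial_nv_2]\|_{0,F}^2,$$
$$J(v_2)^2=J_0(v_2)^2+h_2\|\partial_nv_2\|_{0,\partial\Omega_2}^2 .$$
Integrate by parts on each cell and use the trace inequality $\|w\|_{0,\partial K}^2\le c\|w\|_{0,K}(h_2^{-1}\|w\|_{0,K}+|w|_{1,K})$. This gives
$$|(\nabla v_2,\nabla w)|\le c_0J(v_2)\bigl(h_2^{-2}\|w\|_0^2+h_2^{-1}\|w\|_0|w|_1\bigr)^{1/2}\tag{5.2}$$
for all $v_2\in V_{2,h}$ and $w\in H^1(\Omega_2)$.

Inverse inequalities always give $J(v_2)\le c|v_2|_1$. On non-matching meshes there is a better bound, because a background function cannot reproduce the kinks of $v_2$.

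**Condition (N).** There is a fixed $\tau\in(0,1)$ such that the following hold.

- Either $V_{2,h}=\mathcal P^1$ on simplices, or $V_{2,h}$ is $\mathcal Q^1$ or $\mathcal Q^1+\mathfrak B$ on rectangular cells.
- On each background cell, the functions of $V_h$ are polynomials of total degree less than $2d$.
- Every face $F$ of $\mathcal T_2$ contains the center of an open ball $B_F$ of radius $\tau h_2$ that lies in a single background cell. The face cuts $B_F$ into two half balls, which lie in the two adjacent immersed cells. For a boundary face, they lie in the adjacent cell and in $\Omega_1$.

**Remark 5.1.** The families $\mathcal M_r$ of Theorem 4.3 satisfy (N) with $\tau=1/(2r)$.

The third requirement also holds if the background is a uniform Cartesian grid with $h_2\le rh$, and every face normal of $\mathcal T_2$ makes an angle of at least $\vartheta>0$ with every coordinate axis. This covers a box in general orientation, at any position. To see it, choose in $F$ a disc of radius $ch_2$ at distance at least $ch_2$ from $\partial F$. Its points within $\tau h_2$ of a grid plane lie in $O(1+r)$ strips of width at most $2\tau h_2/\sin\vartheta$. These cannot cover the disc when $\tau$ is a small multiple of $\sin\vartheta/(1+r)$.

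**Lemma 5.2.** *Under (N), every $\tilde v=(v,v_2)\in\widetilde V_h$ satisfies*
$$J_0(v_2)\le c(\tau)h_2^{-1}\|L\tilde v\|_0,\qquad J(v_2)\le c(\tau)\bigl(|v|_{1,\Omega_1}+h_2^{-1}\|L\tilde v\|_0\bigr).$$

*Proof.* Scale so that $h_2=1$, and put $w=L\tilde v$. For a polynomial of degree at most $2d$, the $L^2$ norm on either half of $B_F$ bounds all its derivatives on $B_F$ and on the adjacent cells. The constant depends on $\tau$. Let $p$ and $p_K$ be the polynomials that agree with $v$ on $B_F$ and with $v_2$ on $K$.

If $F$ separates $K$ and $K'$, write $p_K-p_{K'}=(p_K-p)+(p-p_{K'})$. Then
$$\|[\partial_nv_2]\|_{0,F}\le c\bigl(\|p-p_K\|_{0,B_F\cap K}+\|p-p_{K'}\|_{0,B_F\cap K'}\bigr)\le c\|w\|_{0,K\cup K'}.$$
If $F$ is a boundary face of $K$, then
$$\|\partial_nv_2\|_{0,F}\le\|\nabla(p_K-p)\|_{0,F}+\|\nabla p\|_{0,F}\le c\bigl(\|w\|_{0,K}+|v|_{1,B_F\cap\Omega_1}\bigr).$$

Finally, only the bubble contributes to $\Delta v_2$ on $K$. Take any face $F$ of $K$. The bubble is also the only part of $p_K-p$ of total degree $2d$. Its coefficient is therefore at most $c\|p_K-p\|_{0,B_F\cap K}\le c\|w\|_{0,K}$.

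The sets involved have bounded overlap. Squaring, summing and scaling back proves both bounds. ∎

On $K_h$ we have $L\tilde v=(I-\pi)L\tilde v$. So on the discrete kernel, the stabilizing term dominates an interior penalty that is never assembled.

### 5.2. Coercivity and error estimates

We consider two cases.

- **Case (a):** $0<\varepsilon<1$ and $V_h$ is arbitrary.
- **Case (b):** $0\le\varepsilon<1$ and (N) holds.

By the inverse inequality in case (a) and by Lemma 5.2 in case (b),
$$J(v_2)^2\le m\bigl(|v|_{1,\Omega_1}^2+\varepsilon|v_2|_1^2+h_2^{-2}\|L\tilde v\|_0^2\bigr)\qquad\forall\tilde v\in\widetilde V_h,\tag{5.3}$$
with $m=c/\varepsilon$ and $m=c(\tau)$, respectively. Set
$$\gamma_0=\tfrac12(1+2c_0^2m)^2 .$$
Thus $\gamma_0\le c\varepsilon^{-2}$ in case (a), while $\gamma_0$ is independent of $\varepsilon$ in case (b). We also define
$$\|\tilde v\|_\gamma^2=|v|_{1,\Omega_1}^2+\varepsilon|v_2|_1^2+|L\tilde v|_1^2+\gamma h_2^{-2}\|L\tilde v\|_0^2 .$$
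For $\varepsilon>0$ and $\gamma\ge1$, the Poincaré inequality gives $\|\tilde v\|_\gamma\ge c\sqrt\varepsilon\,\|\tilde v\|_{\widetilde V}$.

**Theorem 5.3.** *In either case, every $\tilde v\in\widetilde V_h$ satisfies*
$$a_0(\tilde v,\tilde v)\ge\tfrac12\bigl(|v|_{1,\Omega_1}^2+\varepsilon|v_2|_1^2+|L\tilde v|_1^2\bigr)-\gamma_0h_2^{-2}\|L\tilde v\|_0^2 .\tag{5.4}$$
*If $\gamma\ge2\gamma_0$, then $a_\gamma(\tilde v,\tilde v)\ge\frac12\|\tilde v\|_\gamma^2$, the matrix $\widetilde A$ is positive definite, and (3.4) is uniquely solvable.*

*Proof.* Put $w=L\tilde v$, $X^2=|v|_{1,\Omega_1}^2+\varepsilon|v_2|_1^2$, $Y_0=h_2^{-1}\|w\|_0$ and $Y_1=|w|_1$. Young's inequality gives
$$2c_0^2m(Y_0^2+Y_0Y_1)\le\tfrac12Y_1^2+\bigl(\gamma_0-\tfrac12\bigr)Y_0^2 .\tag{5.5}$$
By (5.2), (5.3) and (5.5),
$$2|(\nabla v_2,\nabla w)|\le\tfrac12(X^2+Y_0^2)+2c_0^2m(Y_0^2+Y_0Y_1)\le\tfrac12(X^2+Y_1^2)+\gamma_0Y_0^2 .$$
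Inserting this into (5.1) proves (5.4), and the bound for $a_\gamma$ follows.

It remains to check that $\|\cdot\|_\gamma$ is a norm on $\widetilde V_h$ when $\varepsilon=0$. If $\|\tilde v\|_\gamma=0$, then $J(v_2)=0$ by (5.3). Taking $w=v_2$ in (5.2) gives $\nabla v_2=0$. Since $L\tilde v=0$, we get $\nabla v=0$ on all of $\Omega$, and so $\tilde v=0$. Unique solvability now follows from (3.3). ∎

For $\varepsilon=0$, problem (1.1) describes a cavity with a homogeneous Neumann condition. It is solvable if $\Omega_1$ is connected and $f=0$ in $\Omega_2$. In that case $u$ below may be any solution, that is, any $H_0^1(\Omega)$ extension of the solution in $\Omega_1$.

**Theorem 5.4.** *In either case, let $\gamma\ge2\gamma_0$ and let $u$ solve (1.1). Then*
$$\|\tilde u-\tilde u_h\|_\gamma\le c\sqrt\gamma\,\mathcal E_h .$$
*If $\varepsilon>0$, then also*
$$\|\lambda-\lambda_h\|_{\Lambda'}\le c\bigl(\gamma+\sqrt{\gamma/\varepsilon}\bigr)\mathcal E_h .$$
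*The constant $c$ does not depend on $\varepsilon$, $\gamma$, $h_2$ or $V_h$.*

*Proof.* Take $\tilde v\in K_h$ and $\mu\in\Lambda_h$. Put $\tilde e=\tilde u_h-\tilde v\in K_h$ and $\tilde\eta=\tilde u-\tilde v$. By (1.2), (3.4) and Theorem 5.3,
$$\tfrac12\|\tilde e\|_\gamma^2\le a_\gamma(\tilde\eta,\tilde e)+\langle\lambda-\mu,L\tilde e\rangle .$$
Since $\gamma\ge1$ and $h_2\le1$, we have $\|L\tilde e\|_1\le\|\tilde e\|_\gamma$. Next, write
$$a_\gamma(\tilde\eta,\tilde e)=(\nabla\eta,\nabla e)_{\Omega_1}+\varepsilon(\nabla\eta_2,\nabla e_2)+(\nabla\eta,\nabla L\tilde e)+\gamma h_2^{-2}(L\tilde\eta,L\tilde e)+(\nabla L\tilde\eta,\nabla e_2).$$
The first four terms together are at most $(\|\tilde\eta\|_\gamma+|\eta|_{1,\Omega})\|\tilde e\|_\gamma$.

For the last term, (5.3) gives $J(e_2)\le\sqrt m\,\|\tilde e\|_\gamma$. Then (5.2) and (5.5), with $w=L\tilde\eta$, bound the term by $\frac12\|\tilde\eta\|_\gamma\|\tilde e\|_\gamma$. Since $L\tilde\eta=-L\tilde v$, the triangle inequality yields
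$$\|\tilde u-\tilde u_h\|_\gamma\le c\bigl(\|\tilde u-\tilde v\|_{\widetilde V}+\sqrt\gamma\,h_2^{-1}\|L\tilde v\|_0+\|\lambda-\mu\|_{\Lambda'}\bigr).\tag{5.6}$$

Let $v$ be the best approximation of $u$ in $V_h$, and choose $\tilde v=(v,\Pi v)\in K_h$. By (3.2), $\|L\tilde v\|_1+h_2^{-1}\|L\tilde v\|_0\le c\,\mathcal E_h$. This proves the first estimate.

For the multiplier, test (1.2) and (3.4) with $(0,z_2)$ and use $\pi L\tilde u_h=0$:
$$\langle\lambda-\lambda_h,z_2\rangle=-(1-\varepsilon)(\nabla(u-u_{2,h}),\nabla z_2)+\gamma h_2^{-2}(L\tilde u_h,z_2-\pi z_2).$$
By (3.1), the right side is at most $c(\varepsilon^{-1/2}+\sqrt\gamma)\|\tilde u-\tilde u_h\|_\gamma|z_2|_1$. Apply (3.3) to $\mu-\lambda_h$, with $\mu$ the best approximation of $\lambda$. ∎

**Remark 5.5.** Suppose that $u\in H^{1+s}(\Omega)$ with $0<s<\frac12$, and that $V_h$ is a Lagrange space on a shape-regular mesh. Then $\mathcal E_h\le c(s)(h+h_2)^s\|u\|_{1+s,\Omega}$, which is the usual rate for stiff inclusions. For the multiplier part, use the identity
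$$\inf_{\mu\in\Lambda_h}\|\lambda-\mu\|_{\Lambda'}=\sup_{\pi z=0}\frac{\langle\lambda,z\rangle}{\|z\|_1},$$
the bound $|(\nabla u,\nabla z)|\le c(s)\|u\|_{1+s}\|z\|_{1-s}$, and (3.1).

### 5.3. Interplay between $\gamma$, the contrast and the mesh size

We first show that the power $\varepsilon^{-2}$ in case (a) cannot be improved, and that the geometric requirement in (N) cannot be dropped.

**Proposition 5.6.** *Use Pair I or II on a mesh of equal cubes with an interior vertex. Let $V_h$ be the $\mathcal Q^1$ space on a uniform Cartesian mesh that divides each immersed cell into $r^d$ cubes, where $r\ge3$. There is $c_1=c_1(d)>0$ such that, for every $\gamma>0$, the system (3.4) is singular at some contrast with*
$$\frac{c_1}{r+\gamma/r}\le\varepsilon<1 .$$

*Proof.* Scale so that $h_2=1$ and put the interior vertex at the origin. Its hat function is $v_2=(1-|x_1|)_+\Phi(x')$, where $x'=(x_2,\dots,x_d)$.

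Let $\xi$ be the even, continuous, piecewise linear function with integer knots and
$$\xi(0)=1,\qquad\xi(1)=-\tfrac56,\qquad\xi(2)=\tfrac13,\qquad\xi(t)=0\ \text{ for }t\ge3.$$
Then $\int_0^\infty\xi\,dt=\int_0^\infty t\xi\,dt=0$. The function $w=\xi(rx_1)\Phi(x')$ belongs to $V_h$. The vanishing moments give $\pi w=0$ and $(\partial_iv_2,\partial_iw)=0$ for $i>1$. Moreover,
$$(\partial_1v_2,\partial_1w)=2\int\Phi^2,\qquad|w|_1^2\le cr,\qquad\|w\|_0^2\le c/r .$$

For $\sigma>0$, the pair $\tilde v=(v_2-\sigma w,v_2)$ lies in $K_h$, and (5.1) gives
$$a_\gamma(\tilde v,\tilde v)\le c\varepsilon-4\sigma\int\Phi^2+c\sigma^2(r+\gamma/r).$$
For the best $\sigma$, the right side is nonpositive whenever $\varepsilon\le c_1/(r+\gamma/r)$.

At $\varepsilon=1$ the form $a_\gamma$ is positive definite. By continuity, its smallest eigenvalue on $K_h$ vanishes at a contrast in the stated interval. At that contrast the saddle point matrix is singular. ∎

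Take $r=\max\{3,\lceil\sqrt\gamma\rceil\}$. It follows that a parameter giving unique solvability on all meshes, for all contrasts in $[\varepsilon,1)$, must satisfy $1+\gamma\ge c\varepsilon^{-2}$. Even at the fixed ratio $r=3$, nested meshes require $1+\gamma\ge c\varepsilon^{-1}$. Shifting the background grid by half a cell in each direction restores (N), and then one value of $\gamma$ serves all contrasts.

Lemma 5.2 also limits $\gamma$ from above. The quantity $h_2^{-1}J_0(v_2)$ measures discrete second derivatives, so the augmentation contains a bending energy with stiffness of order $\gamma h_2^2$.

**Theorem 5.7.** *Fix $\varepsilon\in(0,1)$, and suppose that $u|_{\Omega_2}$ is not a polynomial. Consider a sequence of meshes satisfying (N) with $h_2\to0$, where $V_h$ is a Lagrange space on a shape-regular mesh with $h\le ch_2$. Let $\gamma\ge2\gamma_0$ depend on the mesh. Then $\tilde u_h\to\tilde u$ in $\widetilde V$ if and only if $\gamma h_2^2\to0$.*

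*Proof.* Suppose that $\gamma h_2^2\to0$. Let $v\in V_h$ interpolate a function $\varphi\in C_c^\infty(\Omega)$, and put $\tilde v=(v,\Pi v)$. By (3.2), $\|L\tilde v\|_1+h_2^{-1}\|L\tilde v\|_0\le c(\varphi)h_2$. The best approximation error of $\lambda$ tends to zero, by (3.1) and the density of $L^2(\Omega_2)$ in $\Lambda'$. Hence (5.6) gives
$$\limsup\|\tilde u-\tilde u_h\|_\gamma\le c|u-\varphi|_{1,\Omega}.$$
Since $\varphi$ is arbitrary, the method converges.

Conversely, suppose that $\tilde u_h\to\tilde u$ in $\widetilde V$. Testing (3.4) with $\tilde u_h$ gives
$$\gamma h_2^{-2}\|L\tilde u_h\|_0^2=(f,u_h)_\Omega-a_0(\tilde u_h,\tilde u_h)\longrightarrow(f,u)_\Omega-a_0(\tilde u,\tilde u)=0 .$$
Assume that $\gamma h_2^2$ is bounded below along a subsequence. Then $h_2^{-2}\|L\tilde u_h\|_0\to0$ along it.

For rectangular cells, use coordinates parallel to their edges; these directions are fixed by $\partial\Omega_2$. For simplices, use any coordinates. On each cell only the bubble contributes to $\partial_i^2u_{2,h}$. For $\varphi\in C_c^\infty(\Omega_2)$, cellwise integration by parts and Lemma 5.2 therefore give
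$$|(\partial_iu_{2,h},\partial_i\varphi)|\le ch_2^{-1}J_0(u_{2,h})\|\varphi\|_{L^\infty}\le c(\tau)h_2^{-2}\|L\tilde u_h\|_0\|\varphi\|_{L^\infty}\longrightarrow0 .$$
So $\partial_i^2u=0$ in $\Omega_2$ for every $i$. All derivatives of $u$ of order $d+1$ then vanish in $\Omega_2$, and $u|_{\Omega_2}$ is a polynomial. This is a contradiction. ∎

In the notation of [4], where the weight is $\gamma h_2^{-\alpha}$ with fixed large $\gamma$, the method therefore converges on these meshes for $2\le\alpha<4$ and locks for $\alpha\ge4$.

## 6. Preconditioning and spectral analysis

The spectral bounds of [4] rely on $a_0$ being positive semidefinite. For soft inclusions, inequality (5.4) takes the place of that assumption.

**Theorem 6.1.** *In case (a) or (b), let $\gamma\ge2\gamma_0$. Then*
$$\operatorname{Spec}\bigl(\widetilde{\mathcal P}_\gamma^{-1}\widetilde{\mathcal A}_\gamma\bigr)\subset\Bigl[\zeta^2,\frac{\gamma}{\gamma-\gamma_0}\Bigr]\subset[\zeta^2,2].$$
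*Let $(\mathbf f,\mathbf 0)$ be the right-hand side. If unrestarted, right-preconditioned GMRES is started from $(\widetilde A^{-1}\mathbf f,\mathbf 0)$, its residuals satisfy*
$$\|\mathbf r_k\|_2\le2\sqrt{\operatorname{cond}(M)}\left(\frac{\sqrt2-\zeta}{\sqrt2+\zeta}\right)^k\|\mathbf r_0\|_2 .$$

*Proof.* Block multiplication gives
$$\widetilde{\mathcal A}_\gamma\widetilde{\mathcal P}_\gamma^{-1}=\begin{pmatrix}I&0\\C\widetilde A^{-1}&S_\gamma\end{pmatrix},\qquad S_\gamma=\gamma\,C\widetilde A^{-1}C^T\widetilde W^{-1}.$$
The matrix $M^{-1/2}S_\gamma M^{1/2}$ is symmetric. Since $\widetilde A$ is positive definite, its Rayleigh quotients are
$$\nu(\mu)=\sup_{0\ne\tilde v\in\widetilde V_h}\frac{\gamma\,(\mu,L\tilde v)^2}{h_2^2\|\mu\|_0^2\;a_\gamma(\tilde v,\tilde v)},\qquad0\ne\mu\in\Lambda_h .$$

By (5.4), $a_\gamma(\tilde v,\tilde v)\ge(\gamma-\gamma_0)h_2^{-2}\|L\tilde v\|_0^2$. This gives the upper bound.

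For the lower bound, take $\tilde v=(0,-R\mu)$. Then $(\mu,L\tilde v)=\|\mu\|_0^2$ and $a_0(\tilde v,\tilde v)\le0$. So $a_\gamma(\tilde v,\tilde v)\le\gamma h_2^{-2}\zeta^{-2}\|\mu\|_0^2$, and $\nu(\mu)\ge\zeta^2$.

The first block of $\mathbf r_0$ vanishes, so GMRES acts only on $S_\gamma$. The residual bound is the Chebyshev estimate on $[\zeta^2,2]$, transferred by the similarity $M^{1/2}$. ∎

**Remark 6.2.** For the standard bases, $\operatorname{cond}(M)$ is bounded because $\mathcal T_2$ is quasi-uniform. When $\Lambda_h=V_{2,h}$, the spectrum lies in $[1,\gamma/(\gamma-\gamma_0)]$. It thus clusters at $1$ from above, whereas in the semidefinite setting of [4] it lies in $(0,1]$.

## 7. Conclusions, practical guidelines and outlook

For soft inclusions, the choice between algebraic and continuous augmentation can decide whether the FD-DLM method converges. On the meshes of Theorem 4.3, every algebraic augmentation diverges for generic data in the stated range of contrasts. On the same meshes, continuous augmentation with one fixed, sufficiently large $\gamma$ converges for every $\varepsilon\in(0,1)$, and its ideal preconditioner is uniformly effective.

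For a box inclusion meshed by equal cubes, the projected augmentation is safe when $\varepsilon_*<\varepsilon<1$. For smaller contrasts the stabilizing term should be kept. At high contrast, it is better for immersed faces to cut through background cells than to lie along their faces, since this reduces the required parameter from order $\varepsilon^{-2}$ in the worst case to order $1$. The mesh should then be fine enough that $\gamma h_2^2$ is small.

The analysis covers the scalar problem, exact integration and the ideal preconditioner. We have not computed the constants in $\gamma_0$, and we report no numerical experiments. Inexact quadrature, inner solvers for $\widetilde A$, and the extension to elasticity and fluid–structure interaction remain to be studied.
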